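# Minimum power covers of intersecting supermodular functions and directed k-edge-connectivity for large k

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a directed graph with edge costs, each node pays for its most expensive outgoing edge, and the power of the graph is the total payment. Nutov (2010) gave an $O(\ln n)$-approximation for min-power covers of intersecting families, and hence ratio $O(k\ln n)$ for directed min-power $k$-edge-connectivity. For $k=\Theta(n)$ this is no better than the trivial ratio $n$. We consider integral intersecting supermodular functions with maximum value $k$, given by a value oracle. For every fixed $\varepsilon>0$, and up to factors polylogarithmic in $nk$, we obtain ratio $h^{1+\varepsilon}$, where $h$ is the number of transmitting nodes in an optimal solution, and consequently ratio $n^{1/2+\varepsilon}$. For reverse covers we also obtain ratio $k^{1/2+\varepsilon}$. In particular, directed Min-Power $k$-Edge-Connected Subgraph on simple graphs admits ratio $O(n^{1/2+\varepsilon})$ for all $k$. In the value oracle model, with parallel edges allowed, we prove that polynomially many queries cannot give ratio $h^{1-\varepsilon}$ or $n^{1/3-\varepsilon}$.

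*Keywords:* Approximation algorithms; Power minimization; Directed graphs; Edge-connectivity; Supermodular functions

## 1. Introduction and preliminaries

Graphs in this paper are directed and may have parallel edges. Given non-negative edge costs $c$ and an edge set $I$ on $V$, the *power* of a node is the largest cost of an edge of $I$ leaving it, or zero if there is none. The power $p(I)$ is the sum of the node powers. A node of positive power is *transmitting*. Let $n=|V|$.

**Min-Power $k$-Edge-Outconnected Subgraph**
*Instance:* A graph on $V$ with edge costs, a root $r$, and an integer $k$.
*Objective:* Minimize the power of a spanning subgraph with $k$ edge-disjoint paths from $r$ to each other node.

In **Min-Power $k$-Edge-Inconnected Subgraph** the paths go from each node to $r$. In **Min-Power $k$-Edge-Connected Subgraph** they are required for all ordered pairs.

Calinescu et al. [1] gave logarithmic ratios for $k=1$. Nutov [10] obtained ratio $O(k\ln n)$ for the outconnected and connected problems. His exact algorithm for raising inconnectivity by one gives ratio $k$ for the inconnected problem. For large $k$, none of the three problems admits ratio $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial algorithms [7,8]. Ratio $n$ is trivial: take all edges up to the least cost that gives feasibility. To our knowledge, no ratio $n^{1-\Omega(1)}$ valid for all $k$ has been published, even for simple graphs.

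Throughout, $\varepsilon>0$ is fixed, and $\tilde O$ hides a factor $(\log 2nk)^{O(1/\varepsilon)}$. All our algorithms are deterministic.

**Theorem 1.1.** *Each of the three problems admits ratio $\tilde O(n^{1/2+\varepsilon})$, and thus ratio $O(n^{1/2+\varepsilon})$ on simple graphs.* Min-Power $k$-Edge-Inconnected Subgraph *also admits ratio $\tilde O(k^{1/2+\varepsilon})$.*

We derive this from a result on set-functions.

**Definition 1.1.** A function $f$ on the non-empty subsets of $V$ is *intersecting supermodular* if $f(X)+f(Y)\le f(X\cap Y)+f(X\cup Y)$ whenever $X\cap Y\ne\emptyset$. An edge set is a *cover* of $f$ if at least $f(X)$ of its edges enter each non-empty $X$. It is a *reverse cover* if at least $f(X)$ of its edges leave each non-empty $X$.

**Min-Power Set-Function (Reverse) Edge-Cover**
*Instance:* An edge set with costs on $V$, and a value oracle for an integral intersecting supermodular $f$ with maximum value $k\ge1$.
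*Objective:* Minimize the power of a (reverse) cover of $f$.

We assume that the instance is feasible and that the oracle values have polynomial length.

Nutov [10] raised the question of extending his theorem from families to supermodular functions, and noted that a logarithmic ratio is unlikely. The next two theorems address which ratios are possible. He also mentions functions for which the inequality is required only on positive sets. We require it on all intersecting pairs, which holds in the connectivity applications and permits optimization with a value oracle.

**Theorem 1.2.** *There are polynomial time algorithms with the following guarantees.*

(i) *For covers and for reverse covers, the output has power $\tilde O(h^{1+\varepsilon})\cdot p(I^*)$ for every feasible $I^*$ with $h$ transmitting nodes. Both problems admit ratio $\tilde O(n^{1/2+\varepsilon})$.*

(ii) *For reverse covers, the ratio is $\tilde O(k^{1/2+\varepsilon})$.*

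**Theorem 1.3.** *For covers and for reverse covers, no randomized algorithm making polynomially many value queries has ratio $O(h^{1-\varepsilon})$, where $h$ is the number of transmitting nodes in an optimal solution, or ratio $O(n^{1/3-\varepsilon})$. This holds for unit costs and $k=n^{O(1)}$, with parallel edges.*

Thus the exponent of $h$ is optimal in the oracle model. The best exponent of $n$ lies between $1/3$ and $1/2$, and we do not determine it. The exponent of $k$ in (ii) is optimal under a planted clique hypothesis; see Section 4.

Square-root ratios were known for two related problems. One is undirected min-power $k$ edge-disjoint paths in simple graphs [11], and the other is a bipartite case of Fixed Cost $k$-Flow [6]. For directed min-power $k$ edge-disjoint paths, a special case of (ii), the ratio recorded in [11] is $k$. For the related capacitated problem, the cut LP has integrality gap $\Omega(n)$ even with knapsack-cover inequalities [3]. Fixed-charge flows of constant value have recently been solved exactly [17]. Polylogarithmic ratios for supermodular functions are known in quasi-bipartite graphs [12], where each purchased item contributes at most one unit to a cut. Here one transmitting node may contribute up to $k$ units.

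Our algorithm repeatedly buys a shortest path whose links are themselves built recursively, at smaller capacities. This follows the spirit of the recursive greedy method [4,2]. The analysis uses a structure that we call a *cascade*, in place of the star-covers of [10], and a halving argument akin to Valiant's depth reduction [15]. We then reduce an intersecting supermodular function to functions with disjoint supports, which play the role of the max-cores of [10]. We also use submodular flow duality [5] and greedy submodular covering [16]. The lower bound hides a random set, as in [14].

Section 2 develops the recursive algorithm. Sections 3, 4 and 5 prove Theorems 1.2, 1.1 and 1.3, respectively.

**Notation and tools.** We write $d^{in}_F(X)$ for the number of edges of $F$ entering $X$, and $\delta^{in}(X),\delta^{out}(X)$ for the sets of entering and leaving edges. The symbol $[P]$ is 1 if $P$ holds and 0 otherwise. We use two standard results [13, Chapter 49].

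- A supermodular function can be maximized in polynomial time over the sets entered by no arc of a given digraph. For an intersecting supermodular function, one first fixes an element of the set.
- If $g$ is intersecting supermodular, let $\hat g(X)$ be the maximum of $\sum_i g(X_i)$ over partitions of $X$ into non-empty sets, with $\hat g(\emptyset)=0$. This *Dilworth truncation* is supermodular on all pairs of sets.

## 2. Recursive paths and cascades

We first solve an auxiliary problem in which a single arc takes care of every set it enters. Let $W$ be a finite set and let $r,t$ be two more nodes. A *cut* is a set $X$ with $t\in X\subseteq W+t$. Let $g$ be supermodular on all pairs of cuts. For an arc set $G$, a cut is *$G$-open* if no arc of $G$ enters it. Put
$$\mathrm{val}(G)=\max\{g(X):X\text{ is }G\text{-open}\},$$
with $\max\emptyset=-\infty$. The *slack* of a $G$-open cut is $s_G(X)=\mathrm{val}(G)-g(X)$. Slack is non-negative and submodular, so
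$$s_G(X\cap Y),\ s_G(X\cup Y)\ \le\ s_G(X)+s_G(Y).\tag{1}$$

The input consists of arc sets $G_0,E$ on $W$, positive costs $c$ on $E$, an integer $h$, and a procedure computing $\max\{\mathrm{val}(G),0\}$. Let $D=\mathrm{val}(G_0)>0$. For the analysis, fix $I\subseteq E$ with $|I|\le h$ and $\mathrm{val}(G_0\cup I)\le0$. Let $h'$ be the number of arcs of $I$ whose tail lies in some $G_0$-open cut $X$ with $g(X)>0$. Put $L=\lceil\log_2 8(h+2)\rceil$.

**Theorem 2.1.** *One can find $F\subseteq E$ with $\mathrm{val}(G_0\cup F)\le D/2$ and either of the following bounds.*

(a) *$c(F)\le (h'+1)h^{\varepsilon}L^{O(1/\varepsilon)}c(I)$, in time polynomial in the input size and $h$.*

(b) *$c(F)\le (D/\gamma)^{1/2+\varepsilon}L^{O(1/\varepsilon)}c(I)$, if all values of $g$ are integer multiples of a given $\gamma>0$. The time is then also polynomial in $D/\gamma$.*

### 2.1. The algorithm

The parameters are a constant depth $J$, an integer $B\ge2$, and capacities $\kappa_j=\kappa_1B^{j-1}$ for $1\le j\le J$. The following procedure tries to lower $\mathrm{val}(G)$ by $\kappa_j$.

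**Procedure $\mathrm{Step}_j(G)$.**

1. For each ordered pair $u,v$ of distinct nodes, construct a *link* $uv$. Start with $G'=G\cup\{ru,vt\}$, whose open cuts are the $G$-open cuts entered by $uv$. While $\mathrm{val}(G')>\mathrm{val}(G)-\kappa_j$, run $\mathrm{Step}_{j-1}(G')$ and add its output to $G'$. The length of the link is the sum of the lengths returned by these runs. It is infinite if a run fails, or if $j=1$ and a run is needed.
2. Compute the distances $d_j^G(v)$ from $r$, using the links and the arcs of $E$, the latter with lengths $c$.
3. Fail if $d_j^G(t)=\infty$. Otherwise return the length $d_j^G(t)$ and the arcs of $E$ that lie on a shortest $rt$-path or were used to build its links.

Under our parameter choices, all thresholds in Step 1 will be non-negative, so the given procedure suffices for the tests.

**Fact 2.2.**

(a) *A successful run lowers $\mathrm{val}(G)$ by at least $\kappa_j$, at cost at most $d_j^G(t)$. Each link takes at most $B$ runs.*

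(b) *$d_j^G(v)\le d_j^G(u)+c(uv)$ for $uv\in E$, and $d_j^G(v)\le d_j^G(t)$ for all $v$.*

(c) *Suppose that $j\ge2$, $d_j^G(u)<\infty$, and $d_j^G(v)\ge d_j^G(u)+x$ with $x>0$. Then some $G'\supseteq G$ satisfies*
$$\mathrm{val}(G')>\mathrm{val}(G)-\kappa_j,\qquad d_{j-1}^{G'}(u)=0,\qquad d_{j-1}^{G'}(v)\ge x/B.$$

(d) *If the values of $g$ are multiples of $\kappa_1$ and $0\le y<d_1^G(t)$, then $\{v:d_1^G(v)>y\}$ is a $G$-open cut of slack zero.*

**Proof.** Every cut is entered by an arc or a link of the path, so (a) follows by induction on $j$. For (b), note that links leaving $t$ have length zero.

In (c), the link $uv$ has length at least $x$. Hence one of its runs, on some $G'$, has $d_{j-1}^{G'}(t)\ge x/B$. In that run the links $ru$ and $vt$ have length zero.

In (d), let $Y$ be the stated set. For $u\notin Y$ and $v\in Y$, the link $uv$ has non-zero length. So $uv$ enters a $G$-open cut $X_{uv}$ of slack less than $\kappa_1$, and this slack must be zero. Apply (1) to $Y=\bigcup_{v\in Y}\bigcap_{u\notin Y}X_{uv}$. □

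### 2.2. Cascades

**Definition 2.1.** A *cascade* is a finite linearly ordered set $Q$, some of whose members are *sources*. Every other member $e$ has a set $N(e)$ of earlier members, its *feeders*. Given monotone subadditive set-functions $\mu_e$ with $\mu_e(\emptyset)=0$, the cascade has *strength* $\beta>0$ if $\mu_e(N(e))\ge\beta$ for all non-sources $e$.

Given weights $w\ge0$, the *height* of a source is $H(e)=0$, and that of a non-source is $H(e)=w(e)+\max_{a\in N(e)}H(a)$. We write $w(Q)$ for the total weight of the non-sources.

**Lemma 2.3.** *Let $Q$ have strength $q\beta$ and fewer than $2^q$ non-sources, and let $\ell>0$. By shrinking feeder sets and turning at most $q\,w(Q)/\ell$ members of positive weight into sources, one can obtain strength $\beta$ and heights at most $q\ell$.*

**Proof.** We use induction on $q$. There is nothing to do if all members are sources. Otherwise let $Q_1$ be the first $\lfloor m/2\rfloor$ of the $m$ non-sources, and let $Q_2$ be the rest.

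Set $y=0$ on $Q_1$ and on the sources. For $e\in Q_2$, in order, let $y^-(e)$ be the least number with
$$\mu_e(\{a\in N(e):y(a)\le y^-(e)\})\ge\beta,$$
and put $y(e)=y^-(e)+w(e)$. By averaging, for some $\theta\in[0,\ell)$ at most $w(Q_2)/\ell$ members satisfy $y^-(e)\le\theta<y(e)$. Make them sources. The remaining members of $Q_2$ are of two kinds.

- If $y(e)\le\theta$, call $e$ *low*, and keep only its feeders with $y(a)\le y^-(e)$.
- If $y^-(e)>\theta$, call $e$ *high*, and delete its feeders with $y(a)\le\theta$. By subadditivity, those remaining have $\mu_e$-value at least $(q-1)\beta$. They are high members or new sources.

The first member of $Q_2$ is not high, so there are fewer than $2^{q-1}$ high members. Apply induction to the high members with the new sources, and separately to $Q_1$ with the old sources. This creates at most $(q-1)w(Q)/\ell$ further sources. A low member $e$ now has height at most $y(e)+(q-1)\ell\le q\ell$. □

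The members of our cascades will be arcs. Each member has a *label* $\pi(e)$, and each non-source has a *scale* $\ell_e\ge0$, subject to
$$\pi(e)-\pi(a)\ge\ell_e\qquad(a\in N(e)).\tag{2}$$
For Theorem 2.1(a), all labels and scales will be zero.

A *fractional $G$-cut of scale $\ell$* is a function $\xi$ from the nodes to $[0,1]$ such that:

- each set $\{\xi>u\}$, $0\le u<1$, is a $G$-open cut;
- $\ell\cdot(\xi(v)-\xi(v'))\le c(v'v)$ for every arc $v'v\in I$.

Its slack is $s_G(\xi)=\int_0^1s_G(\{\xi>u\})\,du$.

For a non-empty arc set $U$, let $\mu_e^G(U)$ be the infimum of $s_G(\xi)$ over fractional $G$-cuts of scale $\ell_e$ that are 1 at the tail of $e$ and 0 at all heads of $U$. The value is $\infty$ if there are none. Put $\mu^G_e(\emptyset)=0$. At scale zero, $\mu_e^G(U)$ is simply the least slack of a cut containing the tail of $e$ and avoiding the heads of $U$.

The function $\mu_e^G$ is monotone. It is subadditive by (1), applied to the pointwise minimum of two fractional cuts. For a finite family $\Omega$ of arc sets, define
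$$\mu_e^\Omega(U)=\min\sum_{G\in\Omega}\mu_e^G(U_G),$$
where the minimum is over partitions of $U$ into possibly empty parts $U_G$. This function is also monotone and subadditive.

Suppose that every $G'\in\Omega'$ contains some $G\in\Omega$ with $\mathrm{val}(G')\ge\mathrm{val}(G)-\kappa$. Then $\mu_e^{G'}\ge\mu_e^G-\kappa$, and merging the parts assigned to the same $G$ gives
$$\mu_e^{\Omega'}\ge\mu_e^\Omega-|\Omega'|\kappa.\tag{3}$$

An *$I$-cascade* consists of the loop $rr$, then some arcs of $I$, and last the loop $tt$. Its only source is $rr$, with $\pi(rr)=0$. Its strength is measured by the functions $\mu_e^{G_0}$. Let $R=(9L^5)^J$.

**Theorem 2.4 (The Cascade Theorem).** *Suppose that an $I$-cascade has strength $RB\kappa_J$, and that one of the following holds:*

(a) *all scales are zero and $B^{J-1}\ge h+2$;*

(b) *all scales are positive and the values of $g$ are multiples of $\kappa_1$.*

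*Then $d_J^{G_0}(t)<2c(I)+B^{J-1}\pi(tt)$.*

We show that a counterexample at one level of the recursion gives a counterexample one level lower. A *$(j,\beta,\rho)$-witness* consists of a family $\Omega$, a function $z=\min_{G\in\Omega}(d_j^G+o_G)$ with real offsets $o_G$, a number $\Delta>0$, and a cascade $Q\subseteq I\cup\{rr,tt\}$. The cascade satisfies (2) and has strength $\beta$ for $\mu^\Omega$. Its last member $e^*$ is a non-source of weight zero. Its other non-sources are arcs of $I$, weighted by $c$. We require:

- $z(\mathrm{head}(a))\le B^{j-1}\pi(a)$ for every source $a$;
- $z(\mathrm{tail}(e^*))\ge B^{j-1}\pi(e^*)+2\Delta$;
- all heights are at most $\Delta$, the total weight is at most $\rho\Delta$, and there are at most $\rho$ sources.

In a witness, let $H^-(e)=\max_{a\in N(e)}H(a)$. Define $x(a)=0$ for sources, and for non-sources put
$$x(e)=z(\mathrm{tail}(e))-B^{j-1}\pi(e)-H^-(e).$$
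Then $x(e^*)\ge\Delta$. By Fact 2.2(b), every $a\neq e^*$ satisfies $z(\mathrm{head}(a))\le x(a)+B^{j-1}\pi(a)+H(a)$. If $a$ is reached from $e$ by following feeders, then $H(a)\le H^-(e)$. Hence, when $x(a)$ is finite,
$$z(\mathrm{tail}(e))-z(\mathrm{head}(a))\ge x(e)-x(a)+B^{j-1}(\pi(e)-\pi(a)).\tag{4}$$
The same bound holds with $d_j^G$ in place of $z$, for any $G$ attaining the minimum at $\mathrm{head}(a)$.

**Lemma 2.5.** *Let $j\ge2$, $\rho'=9BL^3\rho$, and $\beta'=\beta/L^2-\rho'\kappa_j>0$. A $(j,\beta,\rho)$-witness yields a $(j-1,\beta',\rho')$-witness with the same labels and scales.*

**Proof.** *Choosing the last member.* Let $m=|Q|$ and $\bar x(a)=\max_{a'\le a}x(a')$. The first member is a source, so $\bar x\ge0$. There is $\theta\in(0,\Delta)$ such that the members with $\bar x(a)\le\theta$ satisfy
$$\mathrm{gap}(a):=\theta-\bar x(a)\ge\frac{\Delta}{4m},\qquad \sum_{a\text{ non-source}}\frac{c(a)}{\mathrm{gap}(a)}\le2\rho L.$$
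Indeed, a uniform $\theta$ violates the first condition with probability at most $1/4$. The sum, restricted to gaps of at least $\Delta/4m$, has expectation at most $\rho\ln 4m\le\rho L$, so Markov's inequality applies.

Let $e$ be the first member with $x(e)>\theta$. It is a non-source. Delete all later members. Gaps are non-increasing along the members before $e$.

*Reducing the heights.* Give $e$ weight zero and each other non-source weight $c(a)/\mathrm{gap}(a)$. Apply Lemma 2.3 with $q=L$ and $\ell=1/(4BL)$. We obtain strength $\beta/L$, heights at most $1/(4B)$, and at most $\rho+8BL^3\rho\le\rho'$ sources. The member $e$ remains a non-source.

Give a source color $i$ if its gap lies in $[2^{-i}\Delta,2^{1-i}\Delta)$. At most $L$ colors occur. Process the non-sources in order. By subadditivity, each has feeders of a single color with $\mu^\Omega$-value at least $\beta/L^2$. Keep only those feeders, and give the member that color. Finally, keep only $e$ and the members reached from it.

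All remaining sources have gaps in one interval $[y,2y)$. Every remaining member other than $e$ has gap less than $2y$, since it equals or follows such a source. Return to the weights $c$, with weight zero on $e$, and put $\Delta'=y/(2B)$. The heights are at most $\Delta'$, and the total weight is at most $4y\rho L\le\rho'\Delta'$.

*Descending one level.* For each remaining source $a$, inequality (4) gives $G\in\Omega$ with
$$d_j^G(\mathrm{tail}(e))\ge d_j^G(\mathrm{head}(a))+y+B^{j-1}(\pi(e)-\pi(a)).$$
Let $G_a$ be the set supplied by Fact 2.2(c), and give it offset $B^{j-2}\pi(a)$. Let $\Omega'$ be the family of these sets, indexed by the sources. Its function $z'$ satisfies
$$z'(\mathrm{head}(a))\le B^{j-2}\pi(a),\qquad z'(\mathrm{tail}(e))\ge B^{j-2}\pi(e)+2\Delta'.$$
By (3), the cascade has strength $\beta'$ for $\mu^{\Omega'}$. □

**Proof of Theorem 2.4.** If the conclusion fails, then $\Omega=\{G_0\}$, offset zero and $\Delta=c(I)$ give a $(J,RB\kappa_J,1)$-witness. Apply Lemma 2.5 repeatedly. The term subtracted at level $j$ is $(9L^3)^{J-j+1}B\kappa_J$. We therefore reach a witness at level 1 of strength at least
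$$\left(R/L^{2(J-1)}-2(9L^3)^{J-1}\right)B\kappa_J>\kappa_J.$$

In this witness, let $e$ be the first member with $x(e)>0$. By (2) and (4), each $a\in N(e)$ has some $G\in\Omega$ with
$$d_1^G(\mathrm{tail}(e))>d_1^G(\mathrm{head}(a))+\ell_e.$$

In case (a), the link from $\mathrm{head}(a)$ to $\mathrm{tail}(e)$ has non-zero length, so $\mu_e^G(\{a\})<\kappa_1$. Thus $\mu_e^\Omega(N(e))\le(h+2)\kappa_1\le\kappa_J$.

In case (b), truncate the function $(d_1^G-d_1^G(\mathrm{head}(a)))/\ell_e$ to $[0,1]$. By Fact 2.2(b),(d), this is a fractional $G$-cut of scale $\ell_e$ and slack zero. Thus $\mu_e^\Omega(N(e))=0$.

Both conclusions contradict the strength of the witness. □

### 2.3. Constructing cascades

**Lemma 2.6.** *There is an $I$-cascade of strength $D/(h'+1)$ with all labels and scales zero.*

**Proof.** Start with $Q=\{rr\}$. Repeatedly append an unused $e\in I+tt$ with $\mu_e^{G_0}(Q)\ge D/(h'+1)$, taking $N(e)=Q$. Stop when $tt$ is appended.

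Suppose the process gets stuck. Arcs not counted by $h'$ have $\mu_e^{G_0}(Q)\ge D$, so at most $h'+1$ members are unused. For each of them, choose a $G_0$-open cut of slack less than $D/(h'+1)$ that contains its tail and avoids the heads of $Q$. By (1), the union $X$ of these cuts has $g(X)>0$. But $X$ contains the tails of the unused arcs and avoids the heads of the used ones. So no arc of $I$ enters $X$, a contradiction. □

The next construction keeps only arcs carrying much flow. The labels pay for the other arcs per unit of flow.

**Lemma 2.7.** *For $0<b\le D/2$, there is an $I$-cascade with positive scales, strength $b/(2L^2)$, and $\pi(tt)\le20Lb\,c(I)/D$.*

**Proof.** Write $s=s_{G_0}$, $\Lambda=4b\,c(I)/D$ and $\zeta=\Lambda/(4h)$. For $K\subseteq I$, let $c_K(e)=\zeta+[e\notin K]c(e)$. Consider the following program, with $y\in\mathbb R_{\ge0}^I$ and $\nu\in\mathbb R$:
$$\mathrm{LP}(K)=\min\ \Lambda(D-\nu)+\sum_e c_K(e)y_e$$
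subject to
$$\nu+y(\delta^{out}(X))-y(\delta^{in}(X))\le s(X)\quad\text{for all }G_0\text{-open cuts }X.$$
It is feasible, and the cut $\{t\}$ shows that it is bounded.

The dual maximizes $\sum_X\lambda_Xg(X)$ over $\lambda\ge0$ of total weight $\Lambda$. With $\phi(v)=\sum_{X\ni v}\lambda_X$, its constraints are
$$\phi(\mathrm{head}(e))-\phi(\mathrm{tail}(e))\le c_K(e)\qquad(e\in I).\tag{5}$$
By uncrossing, some optimal $\lambda$ is supported on a chain, namely on the level sets of $\phi$.

For $K=I$, each arc enters chain members of total weight at most $\zeta$. Every positive cut is entered by an arc of $I$, so $\mathrm{LP}(I)\le h\zeta D$.

Choose $K$ minimizing $\mathrm{LP}(K)+b\,c(K)$, with optimal solutions $(y,\nu)$ and $\phi$. The minimum is at most $h\zeta D+b\,c(I)=\Lambda D/2$, so $\nu\ge D/2\ge b$. Also $y_e\ge b$ for $e\in K$, since otherwise removing $e$ from $K$ would lower the minimum. By complementary slackness, (5) is tight when $y_e>0$, and the primal constraints are tight on the chain.

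*The cascade.* Its members are $rr$, the arcs of $K$, and $tt$. Put $\phi^\circ(rr)=-\zeta$, and $\phi^\circ(e)=\phi(\mathrm{tail}(e))$ for the other members. Order the members by $\phi^\circ$ and set $\pi(e)=4L(\phi^\circ(e)+\zeta)$. Then $\pi(tt)\le5L\Lambda$, as required.

Fix a member $e\ne rr$. Let $x(v)=\phi^\circ(e)-\phi(v)+\zeta$ and $q=\lfloor\log_2(x(r)/\zeta)\rfloor$, so $q<L$. For $0\le i\le q$, let $U_i$ consist of the members $a$ with $\phi^\circ(e)-\phi^\circ(a)\ge2^i\zeta$. This set contains $rr$. Taking $N(e)=U_i$ and $\ell_e=4L2^i\zeta$ satisfies (2). We show that one of these choices has the required strength.

If some choice admits no fractional cut, we are done. Otherwise, for each $i$ let $\xi_i$ be any fractional $G_0$-cut of scale $4L2^i\zeta$ that is 1 at $\mathrm{tail}(e)$ and 0 at the heads of $U_i$. It suffices to prove
$$b/2\le L\sum_i s(\xi_i).\tag{6}$$

*A test function.* Let $m_i=\min_{j\ge i}\xi_j$. Say that $v$ is in *band $i$* if $2^i\zeta\le x(v)<2^{i+1}\zeta$. For such $v$, set
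$$\eta(v)=\frac1{2L}\ln\frac{x(r)}{x(v)}\in[0,\tfrac12],\qquad \psi(v)=\max\{m_i(v)-\eta(v),0\}.$$
Set $\psi(v)=0$ when $x(v)<\zeta$. Then $\psi(\mathrm{tail}(e))\ge1/2$ and $\psi(r)=0$. The function $\psi$ also vanishes at the heads of $K$, because an arc of $K$ with head in band $i$ belongs to $U_i$.

We claim that $\psi$ does not increase along any arc $vv'\notin K$ of positive flow. We may assume that $v'$ lies in a band. Since $x(v)\ge x(v')+c(vv')$, the node $v$ lies in some band $i$, and $v'$ lies in a band $i'\le i$. Moreover,
$$m_{i'}(v')-m_i(v)\le m_i(v')-m_i(v)\le\frac{c(vv')}{4L2^i\zeta}\le\eta(v')-\eta(v).$$
This proves the claim.

Let $\partial(v)=y(\delta^{out}(v))-y(\delta^{in}(v))+\nu[v=t]-\nu[v=r]$. Then
$$\sum_v\partial(v)\psi(v)=\nu\psi(t)+\sum_{vv'\in I}y_{vv'}(\psi(v)-\psi(v'))\ge b/2.\tag{7}$$
Indeed, all terms are non-negative, and the term of $e$ (the first term, if $e=tt$) is at least $b/2$.

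*An upper bound on (7).* Add the empty set and the entire node set to the lattice of $G_0$-open cuts, both with slack zero. On this lattice, $s$ is non-negative and submodular. Also $\partial(X)\le s(X)$, with equality on all upper level sets of $\phi$.

Fix $u\in(0,1)$. Let $Y_i=\{m_i>u\}$. Let $X_i$ consist of the nodes with $x<2^i\zeta$ or $\eta\ge u$, and let $X_{q+1}$ be the entire node set. Both sequences increase, and each $X_i$ is an upper level set of $\phi$. Define the disjoint union
$$Z_u=\bigcup_{i=0}^q Y_i\cap(X_{i+1}\setminus X_i).$$
Then $\psi(v)=\int_0^1[v\in Z_u]\,du$. Tightness of $X_i$ and submodularity give
$$\partial(Y_i\cap(X_{i+1}\setminus X_i))\le s((Y_i\cap X_{i+1})\cup X_i)-s(X_i)\le s(Y_i\cap X_{i+1})-s(Y_i\cap X_i).$$
For $i<q$, inequality (1) gives $s(Y_i\cap X_{i+1})\le s(Y_i)+s(Y_{i+1}\cap X_{i+1})$. For $i=q$, this term equals $s(Y_q)$. The sum over $i$ therefore telescopes:
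$$\partial(Z_u)\le\sum_i s(Y_i)\le L\sum_j s(\{\xi_j>u\}).$$
Integrating over $u$ and using (7) proves (6). □

**Proof of Theorem 2.1.** Take $J=\lceil1/\varepsilon\rceil+1$. Run $\mathrm{Step}_J$ repeatedly, adding its output to $G_0$, while the value exceeds half of its initial value $D$. The preceding lemmas apply to each current $G_0$, and $h'$ does not increase.

For (a), take $B=\lceil(h+2)^{1/(J-1)}\rceil$ and $\kappa_J=D/(2(h'+1)RB)$. We try all values of $h'$ and keep the cheapest successful outcome. By Lemma 2.6 and Theorem 2.4, each of the at most $(h'+1)RB$ runs costs at most $2c(I)$.

For (b), let $P=D/\gamma$, $\kappa_1=\gamma$, $B=\max\{2,\lceil P^{1/(2J)}\rceil\}$ and $b=2L^2RB^J\gamma$. If $b\le D/4$, then Lemma 2.7 and Theorem 2.4 bound the cost of each run by
$$\left(2+80L^3RB^{2J-1}/P\right)c(I)=L^{O(J)}c(I).$$
There are $O(P^{1/2+1/(2J)})$ runs.

If $b>D/4$, then $P=L^{O(J)}$, and we use at most $P$ runs of $\mathrm{Step}_1$ instead. Each costs at most $c(I)$. Otherwise, by Fact 2.2(b), one of the cuts in Fact 2.2(d) would be entered by no arc of $I$, although its $g$-value is positive. □

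## 3. Covering intersecting supermodular functions (Proof of Theorem 1.2)

For reverse covers, reverse all edges. We then cover by entering edges in both problems. Each edge has an *owner* who pays for it: the tail in the cover problem, and the head in the reverse cover problem.

When we buy an edge set $F$, we remove it from the instance and replace $f$ by $f-d_F^{in}$, which is again intersecting supermodular. Begin by buying all edges of cost zero. Fix a feasible $I^*$ with $h$ transmitting nodes, and write $\mathrm{opt}=p(I^*)$. By trying all possibilities, we may assume that $h$ is known and that no edge costs more than $\mathrm{opt}$.

A *star* of cost $a$ consists of the available edges of cost at most $a$ with a given owner, where $a$ is an edge cost of the instance. The power of a union of stars is at most their total cost. At every stage, the current $f$ is covered by the $h$ stars determined by $I^*$, whose total cost is $\mathrm{opt}$.

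**Definition 3.1.** An intersecting supermodular $g$ is *single-core* if $\sum_i g(X_i)\le0$ for every family of two or more pairwise disjoint non-empty sets. Its *support* is the union of its positive sets.

A *batch* consists of $\tau>0$ and at most $n$ single-core functions $g_1,g_2,\ldots$ with pairwise disjoint supports, each satisfying $g_l\le\min\{f,\tau\}$. We also require a number $\gamma>0$, with $\tau/\gamma\le400k$, such that 1 and all values of the $g_l$ are multiples of $\gamma$. An edge set $F$ *solves* the batch if $g_l-d_F^{in}\le\tau/2$ for all $l$.

**Lemma 3.1.** *A cover of $f$ can be constructed in polynomial time by solving $O(\log^4 2nk)$ batches.*

**Proof.** *Bounding the weights of positive sets.* Find a coordinatewise minimal $\omega\in\mathbb Z_{\ge0}^V$ with $\omega(X)\ge f(X)$ for all non-empty $X$. This is done by lowering the coordinates from $k$, one at a time. Every node of positive weight lies in a tight set, and the maximal tight sets are disjoint by uncrossing. Hence $\omega(V)$ is the sum of $f$ over some disjoint sets.

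Suppose that we cover $f'=f-\omega/2$. The new function $f$ is then at most $\omega/2$, so its minimal vector has total weight at most $\omega(V)/2$. Thus $O(\log2nk)$ repetitions suffice.

The function $f'$ is half-integral, and all its positive sets satisfy
$$1\le\omega(X)<2k.\tag{8}$$
These properties persist as edges are bought. It remains to show that $O(\log^2 2k)$ batches halve $D=\max f'>0$, since $O(\log 2k)$ halvings cover $f'$.

*Perturbing the function.* Let $K$ be the power of two in $[2k,4k)$. Start with the integer 100 and repeatedly apply $m\mapsto\lceil1.02m\rceil$ until reaching at least $100K$. List the resulting numbers $100K/m$ as $a_1<\dots<a_T$. Then $a_1\le1$, $a_T=K$, consecutive ratios lie in $[1.02,1.03]$, and $T=O(\log2k)$.

Let $\lambda$ be the largest number of the form $2^j$, $j\in\mathbb Z$, with $\lambda(T+51)\le D/4$. Put $\tau=\lambda/128$. For $0\le i\le T$, define, using the current $f'$,
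$$q_i(X)=f'(X)-\lambda\Big(i+\omega(X)\sum_{j>i}1/a_j\Big).$$
These functions are intersecting supermodular, and
$$q_i(X)-q_{i-1}(X)=\lambda(\omega(X)/a_i-1).\tag{9}$$
If $f'(X)>0$, then by (8) some $1\le i<T$ has $a_i\le\omega(X)<a_{i+1}$. This index maximizes $q_i(X)$. Summing a geometric series shows that
$$q_i(X)\ge f'(X)-\lambda(T+51)\ge f'(X)-D/4.\tag{10}$$

We maintain an upper bound $\theta$ on all the $q_i$, starting with $\theta=D$. While $\theta>D/4$, we solve one batch for each $1\le i<T$ to make $q_i\le\theta-\tau/4$. This bound is positive, so the preceding observation extends it to $i=0,T$. We can therefore lower $\theta$ by $\tau/4$. After $O(T)$ such rounds, $\theta\le D/4$, and (10) gives $f'\le D/2$.

*The batch for index $i$.* Write $a=a_i$. Comparing $q_i$ with $q_{i-1}$ and $q_{i+1}$ in (9) gives
$$q_i(X)>\theta-2\tau\quad\Longrightarrow\quad0.98a<\omega(X)<1.05a.\tag{11}$$
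Greedily find a maximal family of disjoint non-empty sets $M_l$ with $q_i(M_l)>\theta-\tau/4$. Define
$$g_l(X)=q_i(X)-\theta+\tau-\frac{3\tau}{a}\,\omega(X\triangle M_l).$$
Each $g_l$ is intersecting supermodular and is at most $\min\{f,\tau\}$. The number $\gamma=\tau/(100K)$ has the required properties.

For $m\ge2$ disjoint sets $X_j$ we have $\sum_j\omega(M_l\setminus X_j)\ge(m-1)\omega(M_l)$. By (11), $\sum_jg_l(X_j)\le m\tau-2.94(m-1)\tau<0$. So $g_l$ is single-core.

Suppose that $g_l(X)>0$ and $g_{l'}(Y)>0$, where $l\ne l'$ and $X\cap Y\ne\emptyset$. Supermodularity gives $q_i(X\cup Y)>\theta-2\tau$, so $\omega(X\cup Y)<1.05a$. But $X\cap M_l$ and $Y\cap M_{l'}$ are disjoint, and each has weight more than $(0.98-1/3)a$. This contradiction shows that the supports are disjoint.

Finally, suppose that $F$ solves the batch but $q_i(X)-d_F^{in}(X)>\theta-\tau/4$ for some $X$. By maximality, $X$ meets some $M_l$. Both $X\cap M_l$ and $X\cup M_l$ have $q_i$-value above $\theta-\tau/2$. Hence (11) gives $\omega(X\triangle M_l)<0.07a$. It follows that
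$$g_l(X)-d_F^{in}(X)>0.75\tau-0.21\tau>\tau/2,$$
a contradiction. □

**Lemma 3.2.** *A batch can be solved in polynomial time with power $\tilde O(h^{1+\varepsilon})\,\mathrm{opt}$. If heads are owners and $k\le n$, it can also be solved with power $\tilde O(k^{1/2+\varepsilon})\,\mathrm{opt}$.*

**Proof.** We first express a single function $g_l$ in the model of Section 2. Since $g_l$ is single-core, $\hat g_l$ and $g_l$ have the same positive sets and agree on them. Let $W$ consist of $V$, a node $x_e$ for each edge, and a node $z_S$ for each star. For an edge $e=uv$ and the stars $S$ containing it, introduce the following.

| Owner | Unit edge | Arc of $G_0$ | Arc of $E$, with the cost of $S$ |
|---|---|---|---|
| tail $u$ | $x_ev$ | $z_Sx_e$ | $uz_S$ |
| head $v$ | $ux_e$ | $x_ez_S$ | $z_Sv$ |

Let $g(X)$ be $\hat g_l(X\cap V)$ minus the number of unit edges entering $X$. This function is supermodular.

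Choose some stars, with union $F$, and add their arcs to $G_0$. The maximum of $g$ over open cuts with $X\cap V=Y$ is then $\hat g_l(Y)-d_F^{in}(Y)$. Indeed, each edge of $F$ entering $Y$ forces its unit edge to enter $X$. For equality, place the nodes of the chosen stars and edges on the same side as their owners. Place all other new nodes inside $X$ if tails are owners, and outside $X$ otherwise.

To compute $\max\{\mathrm{val}(G),0\}$, we can use $g_l$ in place of $\hat g_l$ and maximize over cuts containing each $v\in V$ in turn. Thus Theorem 2.1 applies. Let $h_l$ be the number of stars of $I^*$ whose owner lies in the support of $g_l$. Then $\sum_lh_l\le h$.

*Heads are owners.* Only these $h_l$ stars can enter a positive set of $g_l$, so we take their arcs as $I$. Their costs sum, over all $l$, to at most $\mathrm{opt}$. Applying Theorem 2.1(a) or (b) separately to each $g_l$ with positive maximum gives both bounds.

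*Tails are owners.* One star may now serve many functions, so we first reduce their number. For a set $\mathcal S$ of stars, let $n_l(\mathcal S,Y)$ count the edges of $\bigcup\mathcal S$ with head in $Y$ and tail outside the support of $g_l$. Put
$$\Phi_l(\mathcal S)=\max_{Y\subseteq V}\big(\hat g_l(Y)-n_l(\mathcal S,Y)\big)\in[0,\tau].$$
This is computable as above, and it bounds the residual maximum of $g_l$ after buying $\mathcal S$. Checking one edge at a time shows that
$$n_l(\mathcal S\cup\mathcal S',Y\cap Y')+n_l(\mathcal S\cap\mathcal S',Y\cup Y')\le n_l(\mathcal S,Y)+n_l(\mathcal S',Y').$$
Hence $\Phi=\sum_l\Phi_l$ is non-increasing and supermodular. Initially $\Phi\le n\tau$. On the stars of $I^*$ we have $\Phi\le h\tau$, because $\Phi_l$ vanishes there whenever $h_l=0$.

While $\Phi>(h+1)\tau$, choose a star with the largest decrease of $\Phi$ per unit cost. By supermodularity, if its cost is $a$, it multiplies $\Phi-h\tau$ by at most $1-a/\mathrm{opt}$. The total cost is therefore at most $(1+\ln n)\mathrm{opt}$.

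After buying these stars, at most $2(h+1)$ functions have residual maximum above $\tau/2$. They are still single-core. Apply Theorem 2.1(a) to each, taking the arcs of all stars of $I^*$ as $I$. Here $h'\le h_l$. The sum of $h_l+1$ over these functions is at most $3h+2$, which gives the stated bound. □

Lemmas 3.1 and 3.2 give the first assertion of Theorem 1.2(i). For the second, let $I^*$ be optimal and guess $P\in[\mathrm{opt},2\,\mathrm{opt}]$. Buy all edges of cost at most $P/\sqrt n$, using power at most $2\sqrt n\,\mathrm{opt}$. The remaining edges of $I^*$ have at most $\sqrt n$ owners, so the first assertion applies with $h\le\sqrt n$.

Part (ii) follows from the two lemmas when $k\le n$, and from (i) when $k>n$. This proves Theorem 1.2.

## 4. Proof of Theorem 1.1

The function $f(X)=k\,[r\notin X]$ is intersecting supermodular. By Menger's theorem, its covers are the graphs that are $k$-edge-outconnected from $r$. Its reverse covers are those that are $k$-edge-inconnected to $r$. Theorem 1.2 gives the stated ratios for these two problems.

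A graph is $k$-edge-connected exactly when it has both properties for a fixed $r$. Since power is subadditive, the union of the two computed solutions has power $\tilde O(n^{1/2+\varepsilon})$ times the optimum of the connected problem. In a feasible simple instance $k<n$, so the logarithmic factors are absorbed by starting with $\varepsilon/2$. □

**Remark.** Reverse covers of $f(X)=k([s\in X]-[t\in X])$ are the graphs with $k$ edge-disjoint $st$-paths. This case captures Smallest $m$-Edge Subgraph, the problem of finding the fewest vertices spanning $m$ edges of an undirected graph.

Take $k=2m$ and two copies $v',v''$ of each vertex. Add $k$ edges $sv'$ of cost zero, $k$ edges $v''t$ of cost one, and an edge $u'v''$ of cost one for each ordered adjacent pair. A vertex set $S$ spanning $m$ edges gives a solution of power at most $2|S|$. Conversely, a solution of power $P$ gives at most $P$ vertices spanning $m$ edges.

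Under the Strongish Planted Clique Hypothesis, Smallest $m$-Edge Subgraph has no polynomial time $o(\sqrt m)$-approximation [9]. Under that hypothesis, reverse covers therefore admit no ratio $o(\sqrt k)$.

## 5. A lower bound (Proof of Theorem 1.3)

Fix $0<\delta<1/4$ and let $h$ be large. Put $m=\lfloor h^{3-3\delta}\rfloor$, $\alpha=4h/m$ and $T_0=h^\delta$. We may assume $\alpha\le1/4$ and $\alpha h\le T_0$.

For $i=1,2$, let $A_i$ be a set of $m$ nodes, and let $R_i$ be a uniformly random $h$-subset of $A_i$. For $U_i\subseteq A_i$, put $x_i=|U_i\cap R_i|$ and $T_i=T_0+\alpha|U_i|$, and define
$$u_i=x_i-\tfrac32T_i,\qquad v_i=\int_1^2\max\{\theta T_i-x_i,0\}\,d\theta,\qquad w_i=T_i\Big(2+\ln\frac{T_0+4h}{T_i}\Big).$$
Note that $0\le v_i\le\frac32T_i$ and $w_i\ge2T_i$. Let
$$\Gamma(U_1,U_2)=u_1u_2-v_1v_2+\frac3\alpha w_1w_2.$$
Call $(U_1,U_2)$ *typical* if $x_i\le T_i$ for both $i$. In that case $v_i=-u_i$, so $\Gamma$ equals $\Gamma_0=3w_1w_2/\alpha$, which does not depend on $R_1,R_2$.

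**Lemma 5.1.** *The function $X\mapsto\Gamma(A_1\setminus X,A_2\cap X)$ is submodular. If $U_i\supseteq R_i$ for both $i$, then $\Gamma(U_1,U_2)\ge h^2/16$.*

**Proof.** Adding an element to $U_i$ moves $(x_i,T_i)$ in direction $(a,\alpha)$, where $a\in\{0,1\}$. Second differences are integrals of the corresponding second derivatives, so it suffices to check the signs of these.

Consider two directions $(a,\alpha)$ and $(a',\alpha)$ on side 1, and let $\sigma=x_1/T_1$. The second derivative of $v_1$ is $(a-\sigma\alpha)(a'-\sigma\alpha)/T_1$ for $1<\sigma<2$, and zero for $\sigma\notin[1,2]$. It is therefore at least $-2\alpha/T_1$. The second derivative of $w_1$ is $-\alpha^2/T_1$. That of $\Gamma$ is thus at most $\alpha(2v_2-3w_2)/T_1\le0$. Side 2 is symmetric.

Now take one direction on each side. The first derivatives are as follows.

| Direction | $u_i$ | $v_i$ | $w_i$ |
|---|---|---|---|
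| $(1,\alpha)$ | $1-3\alpha/2$ | in $[-1,0]$ | at least $\alpha$ |
| $(0,\alpha)$ | $-3\alpha/2$ | in $[0,3\alpha/2]$ | at least $\alpha$ |

In every case, the mixed derivative of $u_1u_2-v_1v_2$ is at least $-3\alpha$, while that of $3w_1w_2/\alpha$ is at least $3\alpha$. Complementing the first argument reverses this sign, which proves submodularity.

For the second assertion we have $x_1=x_2=h$. If $T_1,T_2\le h/2$, then $v_i=0$ and $u_i\ge h/4$, and we are done. Otherwise, say $T_1>h/2$. Then $|u_1|\le\frac32T_1$. Since $h\le T_2/\alpha$, we also have $|u_2|\le(1/\alpha+\frac32)T_2$. Hence
$$\Gamma\ge T_1T_2(10.5/\alpha-4.5)\ge8T_1T_2/\alpha\ge4h^2.\qquad\square$$

Let $V=A_0\cup A_1\cup A_2\cup\{t\}$, where $A_0$ is a copy of $A_1$. Thus $n=3m+1$. Define
$$f(X)=\Big\lfloor n^2\big(h^2/20-\Gamma(A_1\setminus X,A_2\cap X)\big)\Big\rfloor+|X|^2-M\big(|X\cap A_0|+[t\notin X]\big).$$
Here $M=n^{O(1)}$ is an integer bounding the sum of the first two terms for all $X,R_1,R_2$. Rounding changes a second difference by less than 2, and $|X|^2$ adds 2. So $f$ is integral and supermodular, with maximum at most $M$.

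Add $M$ parallel edges from each node of $A_0$ to its copy in $A_1$, and $M$ parallel edges from each node of $A_2$ to $t$. All edges have cost one.

The edges entering $R_1$ and leaving $R_2$ form a cover of power $2h$. To see this, note that a positive set $X$ contains $t$ and avoids $A_0$. If one of these edges enters $X$, then $M$ of them do. Otherwise $R_1\subseteq A_1\setminus X$ and $R_2\subseteq X$, and Lemma 5.1 gives $f(X)\le0$.

Conversely, consider an edge set of power at most $T_0/\alpha$. Let $U_1$ be its heads in $A_1$ and $U_2$ its tails in $A_2$. If this pair is typical, then
$$\Gamma(U_1,U_2)=O(T_0^2\ln^2h/\alpha)=O(h^{2-\delta}\ln^2h)<h^2/32.$$
The set $(A_1\setminus U_1)\cup U_2\cup\{t\}$ is then positive, and no chosen edge enters it.

For a fixed $U_i$, the hypergeometric variable $x_i$ has mean at most $T_i/4$. By the Chernoff bound, a fixed pair is atypical with probability at most $2(e/4)^{T_0}$.

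Fix the random bits of an algorithm, and run it, with its polynomial query bound, against the function defined using $\Gamma_0$. With probability $1-o(1)$ over $R_1,R_2$, all its queries and its output give typical pairs. It then behaves identically on $f$, and its output is either infeasible or has power greater than $T_0/\alpha=\Omega(h^{2-2\delta})$. By averaging, the same holds with probability $1-o(1)$ over the random bits for some fixed $R_1,R_2$.

An optimal solution has power at most $2h$, and hence at most $2h$ transmitting nodes. The ratio is thus $\Omega(h^{1-2\delta})$, while $n=O(h^3)$. Taking $\delta<\varepsilon/2$ proves the theorem for covers. For reverse covers, use the supermodular function $X\mapsto f(V\setminus X)$; since $f(\emptyset),f(V)\le0$, its reverse covers are exactly the covers of $f$. □

## References

[1] G. Calinescu, S. Kapoor, A. Olshevsky, A. Zelikovsky, Network lifetime and power assignment in ad hoc wireless networks, in: ESA, 2003, pp. 114–126.

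[2] G. Calinescu, A. Zelikovsky, The polymatroid Steiner problems, Journal of Combinatorial Optimization 9 (2005) 281–294.

[3] D. Chakrabarty, C. Chekuri, S. Khanna, N. Korula, Approximability of capacitated network design, arXiv:1009.5734.

[4] M. Charikar, C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha, M. Li, Approximation algorithms for directed Steiner problems, Journal of Algorithms 33 (1999) 73–91.

[5] J. Edmonds, R. Giles, A min-max relation for submodular functions on graphs, Annals of Discrete Mathematics 1 (1977) 185–204.

[6] M.T. Hajiaghayi, R. Khandekar, G. Kortsarz, Z. Nutov, On fixed cost k-flow problems, Theory of Computing Systems 58 (2016) 4–18.

[7] M.T. Hajiaghayi, G. Kortsarz, V.S. Mirrokni, Z. Nutov, Power optimization for connectivity problems, Mathematical Programming 110 (2007) 195–208.

[8] Y. Lando, Z. Nutov, On minimum power connectivity problems, Journal of Discrete Algorithms 8 (2010) 164–173.

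[9] P. Manurangsi, A. Rubinstein, T. Schramm, The strongish planted clique hypothesis and its consequences, in: ITCS, 2021.

[10] Z. Nutov, Approximating minimum power covers of intersecting families and directed edge-connectivity problems, Theoretical Computer Science 411 (2010) 2502–2512.

[11] Z. Nutov, A $2\sqrt{2k}$-approximation algorithm for minimum power k edge disjoint st-paths, arXiv:2208.09373.

[12] Z. Nutov, On rooted k-connectivity problems in quasi-bipartite digraphs, arXiv:2009.10160.

[13] A. Schrijver, Combinatorial Optimization: Polyhedra and Efficiency, Springer, 2003.

[14] Z. Svitkina, L. Fleischer, Submodular approximation: sampling-based algorithms and lower bounds, SIAM Journal on Computing 40 (2011) 1715–1737.

[15] L.G. Valiant, Graph-theoretic arguments in low-level complexity, in: MFCS, 1977, pp. 162–176.

[16] L.A. Wolsey, An analysis of the greedy algorithm for the submodular set covering problem, Combinatorica 2 (1982) 385–393.

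[17] Exact algorithms for capacitated (p,q)-flexible s–t connectivity with nonlinear costs and multiple budgets, arXiv:2612.36151, 2026.
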